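\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\Cfb}{\mathbf{C}_{\mathrm{fb}}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\suf}{suf}

\title{Zero-Capacity Channels with Markov Synchronization Errors: Characterization and Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which channels with Markov synchronization errors have zero capacity. The alphabets are finite, each input letter produces a word of finite expected length, and the state follows an irreducible aperiodic Markov chain that the input does not affect. For a chain with $s$ states, we prove that the capacity is zero if and only if finitely many explicit identities hold between noncommutative power series, each involving at most $s+1$ input letters. For Dobrushin's memoryless channels this becomes a dichotomy: the capacity is zero exactly when the output stream, read either forward from its start or backward from its end, has a law that does not depend on the input. We also characterize zero capacity when the transmitter sees the past output. For memoryless channels only the forward alternative then remains, so feedback can raise the capacity of a pure insertion channel from zero to a positive value. For channels given by a finite list of output words with rational probabilities, positivity of both capacities is decidable in deterministic polynomial time.
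\end{abstract}

\section{Introduction}
\label{s:intro}

Insertions and deletions occur when a receiver loses symbol timing, in magnetic recording, and in the synthesis and sequencing of DNA. In the standard model, each input letter is replaced by a random word, and the receiver sees only the concatenation of these words. Such a channel is called an insertion/deletion/substitution (IDS) channel.

One line of work on IDS channels establishes coding theorems. Dobrushin \cite{dobrushin} treated the memoryless case, and Ahlswede and Wolfowitz \cite{aw} also allowed feedback. Later theorems cover deletions followed by a finite-state channel \cite{litan} and errors that depend on the surrounding input \cite{mao,conribeiro}. Morozov and Duman \cite{md} studied \emph{Markov-IDS channels}, in which a Markov chain selects the IDS channel applied to each letter. They proved that the mutual information capacity exists, and that it equals the coding capacity when the output words have bounded length. A second line of work bounds or evaluates the capacity of particular channels; see \cite{fd}, the survey \cite{survey}, and the recent papers \cite{pinto,papail,kovacevic}.

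In this paper, we ask which Markov-IDS channels have capacity zero. For a discrete memoryless channel the answer is immediate: all rows of the transition matrix must be equal. Concatenation changes the problem. Consider the binary channel that delivers each bit $x$ intact and then inserts $k\ge0$ copies of its complement with probability $2^{-k-1}$. Nothing is deleted or flipped, and a single use conveys one bit without error. Nevertheless, the capacity is zero. Finite-block estimates such as those of \cite{fd} do not settle questions of this kind. They enclose the capacity in shrinking intervals, which eventually certify a positive value but need never certify the value zero.

We give a necessary and sufficient condition. Two input letters are said to interact if their joint effect on the expected number of occurrences of some output pattern is not the sum of their separate effects. Theorem~\ref{t:zero} states that an $s$-state channel has positive capacity exactly when two letters at distance at most $s$ interact inside an input that is constant on both sides of them. The interaction factors into a term from the past and a term from the future, in a ring without zero divisors. For $s=1$ one of the two factors must therefore vanish, which gives the forward/backward dichotomy of Theorem~\ref{t:memoryless}. Theorem~\ref{t:fb} gives the criterion with feedback. Theorem~\ref{t:alg} shows that both criteria can be checked in polynomial time for finitely described rational channels.

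To our knowledge, no criterion for zero capacity was available even for Dobrushin's model. The closest results concern finite-state channels without synchronization errors. Shrader and Permuter \cite{sp} proved, for stationary and uniformly ergodic Markovian channels, that zero capacity without feedback implies zero capacity with feedback. Our results show that this implication fails once the outputs are concatenated, already for one state. Elkouss and P\'erez-Garc\'ia \cite{epg} showed that the capacity of general finite-state channels, whose states are driven by the input, is uncomputable. Input-driven states are outside our model.

Several ingredients are taken from elsewhere. Cutting a fair coin sequence with complete prefix codes leaves its law unchanged; this classical fact (see \cite{bpr} for the theory of such codes) underlies the simplest examples. Our frequency and entropy estimates are of the kind known for word-valued sources \cite{nm,tbh}. The use of a division ring to bound the length of a witness is due to Harju and Karhum\"aki \cite{hk}. The algorithm without feedback is a reduction to the equivalence problem for two-tape weighted automata, solved in randomized polynomial time by Worrell \cite{worrell} and deterministically by Arvind, Chatterjee and Mukhopadhyay \cite{acm}.

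Section~\ref{s:prelim} defines the model. Section~\ref{s:bulk} relates zero capacity to the output statistics of periodic inputs. Section~\ref{s:main} introduces the power series and states the main theorems, which are proved in Section~\ref{s:proofs}. Section~\ref{s:examples} gives examples, and Section~\ref{s:concl} concludes. The Appendix proves the propositions of Section~\ref{s:bulk}.

\section{Preliminaries}
\label{s:prelim}

\subsection{Notation}

The alphabets $\mX$ and $\mY$ are finite. We write $\mY^*$ for the set of finite words over $\mY$, $\varnothing$ for the empty word, $|y|$ for the length of $y$, and $w^k$ for $k$ concatenated copies of $w$. A \emph{factor} of a word is a nonempty block of consecutive letters. Logarithms are binary, and $\bfE$, $\bfH$, $\bfI$ denote expectation, entropy and mutual information.

\subsection{The Markov-IDS Channel Sequence}

We use the model of \cite{md}. Let $G$ be the transition matrix of an irreducible aperiodic Markov chain with $s$ states, and let the row vector $\pi$ be its stationary distribution. Each state $\sigma$ has a \emph{state channel} $W[\sigma]$ from $\mX$ to $\mY^*$, and for some finite $A$,
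\begin{align}
\sum_{y}|y|\,W[\sigma](y|x)\le A\quad\text{for all }\sigma,x.
\end{align}
At time $t$, the input letter $x_t$ produces a word $Y_t\sim W[\sigma_t](\cdot|x_t)$, and $\sigma_{t+1}$ is drawn from row $\sigma_t$ of $G$. Given $(\sigma_t,x_t)$, these two draws are independent of each other and of the past. The channel $V_n[\rho]$ starts from $\sigma_1\sim\rho$ and maps $x_1\cdots x_n$ to the concatenation $Y_1\cdots Y_n$. The case $s=1$ is the memoryless IDS channel.

We exclude the trivial channel whose output is always empty. Accordingly, we fix an input letter that gives a nonempty word with positive probability in some state, and we call this letter $0$. These assumptions hold throughout the paper.

\subsection{Strategies and Capacities}

A \emph{strategy} $\vp$ of length $n$ chooses each $x_t$, $t\le n$, as a function of $(Y_1,\dots,Y_{t-1})$. An input word is a strategy that ignores the feedback. The concatenation $\vp\psi$ runs $\vp$ and then runs $\psi$ afresh.

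Let $Y(\vp)$ be the concatenated output of $\vp$ when $\sigma_1\sim\pi$, and put $\ell(\vp)=\bfE|Y(\vp)|$. Since the state has law $\pi$ at all times, $\ell(\vp\psi)=\ell(\vp)+\ell(\psi)$. We call $\vp$ \emph{active} if $\ell(\vp)>0$. The letter $0$ is active.

The coding capacity $\bfC(V[\rho])$ is the supremum of the rates, in bits per input letter, that are achievable with vanishing maximal error probability. The feedback capacity $\Cfb(V[\rho])$ is defined in the same way, with each message mapped to a strategy of length $n$. In both cases the decoder sees only the concatenated output. We write $\bfI(V_n[\rho])$ for the maximum mutual information of $V_n[\rho]$ over input distributions.

A nonnegative integer random variable with mean at most $a$ has entropy at most $\log(e(a+1))$. Hence, under any encoding,
\begin{align}
\bfH(|Y_1\cdots Y_n|)\le\Lambda_n:=\log\bigl(e(An+1)\bigr).
\label{eq:len}
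\end{align}
In particular, the output has finite entropy.

Let $K$ be a message independent of $\sigma_1$, encoded with or without feedback, and let $Y$ be the output. With the initial distribution shown as a subscript,
\begin{align}
\bfI_\rho(K;Y)\le\bfI_\rho(K;Y|\sigma_1)
\le\frac{\bfI_\pi(K;Y)+\log s}{\min_\sigma\pi_\sigma}.
\label{eq:rho}
\end{align}
By Fano's inequality, a bound $\bfI_\pi(K;Y)\le\Lambda_n$ for all codes of length $n$ therefore gives zero capacity for every $\rho$.

\section{Bulk Laws and Their Properties}
\label{s:bulk}

This section contains the information-theoretic part of the argument. It reduces zero capacity to a statement about pattern frequencies. The proofs are in the Appendix.

Repeat an active strategy $\vp$ forever, starting from $\pi$. Let $Z_i$ be the output of the $i$-th repetition, let $Z=Z_1Z_2\cdots$, and let $T$ be the shift by one output letter. The \emph{bulk law} of $\vp$ is the probability measure
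\begin{align}
P_\vp(\cdot)=\frac1{\ell(\vp)}\,\bfE\sum_{j=0}^{|Z_1|-1}\one\{T^jZ\in\cdot\}
\label{eq:bulk}
\end{align}
on right-infinite words. We write $P_\vp(u)$ for the probability of beginning with $u$.

\begin{proposition}[Pattern frequencies]
\label{p:freq}
From any initial state, $|Z_1\cdots Z_m|/m\to\ell(\vp)$ almost surely and in $L^1$, and almost surely every nonempty word $u$ has limiting frequency $P_\vp(u)$ in $Z$. The measure $P_\vp$ is stationary and ergodic.
\end{proposition}

\begin{proposition}[Two bulk laws give a positive rate]
\label{p:code}
If two active strategies have different bulk laws, then $\Cfb(V[\rho])>0$ for every $\rho$. If both are input words, then $\bfC(V[\rho])>0$ for every $\rho$.
\end{proposition}

\begin{proposition}[One bulk law gives logarithmic information]
\label{p:entropy}
If all active input words have the same bulk law, then $\bfI(V_n[\pi])\le\Lambda_n$ for every $n$.
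\end{proposition}

It remains to understand when the infinitely many bulk laws coincide.

\section{Boundary Series and the Main Theorems}
\label{s:main}

\subsection{Noncommutative Power Series}

Let $\mR$ be the ring of formal series $f=\sum_{u\in\mY^*}f(u)\,u$ with real coefficients and product
\[
(ff')(u)=\sum_{u=vv'}f(v)f'(v').
\]
Limits and expectations in $\mR$ are taken coefficient by coefficient. The ring has no zero divisors: if $v$ and $v'$ are shortest words in the supports of $f$ and $f'$, then $(ff')(vv')=f(v)f'(v')\ne0$.

For a finite or right-infinite word $\zeta$, let $\pre(\zeta)\in\mR$ be the sum of its nonempty finite prefixes. For a finite or left-infinite word $\xi$, let $\suf(\xi)$ be the sum of its nonempty finite suffixes. The coefficient of $u$ in $\suf(\xi)\pre(\zeta)$ is the number of occurrences of $u$ in $\xi\zeta$ that straddle the cut between $\xi$ and $\zeta$. This number is at most $|u|$.

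\subsection{The Two Sides of a Cut}

Let the chain be stationary and indexed by all integers. Send an input word $a$ so that it ends at time $0$, start a strategy $\vp$ at time $1$, and send the letter $0$ at all other times. Put $\xi=\cdots Y_{-1}Y_0$ and $\zeta=Y_1Y_2\cdots$. Define a row $\lambda_a\in\mR^s$ and a column $\mu_\vp\in\mR^s$ by
\begin{align}
\lambda_a(\sigma)&=\bfE\bigl[\suf(\xi)\,\one\{\sigma_1=\sigma\}\bigr],\\
\mu_\vp(\sigma)&=\bfE\bigl[\pre(\zeta)\mid\sigma_1=\sigma\bigr].
\end{align}
Thus $\lambda_\varnothing=\lambda_0$ and $\mu_\varnothing=\mu_0$. Given $\sigma_1$, the words $\xi$ and $\zeta$ are independent, so $\lambda_a\mu_\vp$ is the expected sum of the factors that straddle the cut.

The \emph{boundary series} of an input letter $x$ are
\begin{align}
\Delta_x=\lambda_x-\lambda_0,\qquad\Gamma_x=\mu_x-\mu_0.
\end{align}
They record the effect of $x$ on the output read backward and forward from the cut, respectively.

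Define the $s\times s$ matrices
\begin{align}
B_{x,y}(\sigma,\tau)=W[\sigma](y|x)\,G_{\sigma,\tau},\quad
M_x=\sum_yB_{x,y}\,y.
\end{align}
For $w=x_1\cdots x_n$, put $M_w=M_{x_1}\cdots M_{x_n}$. A \emph{history} of length $n$ is a sequence $g=((x_1,y_1),\dots,(x_n,y_n))$ of input letters and output words, and we put $B_g=B_{x_1,y_1}\cdots B_{x_n,y_n}$. Empty products are the identity matrix $I$.

We have $\pre(y\zeta)=\pre(y)+y\pre(\zeta)$ and $\suf(\xi y)=\suf(y)+\suf(\xi)y$. For input words $a,c$ this gives
\begin{align}
\mu_{xc}=p_x+M_x\mu_c,\qquad\lambda_{ax}=q_x+\lambda_aM_x,
\label{eq:rec}
\end{align}
where $p_x(\sigma)=\sum_yW[\sigma](y|x)\pre(y)$ and $q_x=\sum_y\pi B_{x,y}\suf(y)$. Consequently,
\begin{align}
\lambda_{xw}-\lambda_w=\Delta_xM_w,\qquad
\mu_{wx}-\mu_w=M_w\Gamma_x.
\label{eq:diff}
\end{align}

\subsection{The Excess Series}

Run a strategy $\vp$ at times $1,\dots,n$, and send $0$ at all other times. The outputs of the times $t\le0$ and $t>n$ are the two \emph{tails}. Let $\Phi^+(\vp)$ and $\Phi^-(\vp)$ be the expected sums of the factors of the two-sided output that start, respectively end, in $Y_1\cdots Y_n$. Their coefficients are at most $\ell(\vp)$. The expected sum of the factors contained in neither tail is
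\[
\Phi(\vp)=\Phi^+(\vp)+\lambda_0\mu_\vp .
\]
The \emph{excess series} of $\vp$ is
\begin{align}
D(\vp)=\Phi(\vp)-\lambda_0\mu_0 .
\end{align}
It describes how the expected pattern counts change when $\vp$ is inserted into the constant input. We also put
\begin{align}
F(\vp)=\ell(\vp)\sum_{u\ne\varnothing}P_\vp(u)\,u,
\end{align}
with $F(\vp)=0$ for inactive $\vp$. By \eqref{eq:bulk}, $F(\vp)$ is the expected sum of the factors that start in one period when $\vp$ is repeated forever.

\begin{proposition}[Properties of the excess series]
\label{p:excess}
For input words $a,c,w$ and every strategy $\vp$,
\begin{align}
D(ac)&=D(a)+D(c)+(\lambda_a-\lambda_0)(\mu_c-\mu_0),
\label{eq:cocycle}\\
F(w)&=\lim_{k\to\infty}D(w^k)/k,
\label{eq:FD}\\
D(\vp)&=\lim_{m\to\infty}\bigl(F(\vp0^m)-mF(0)\bigr).
\label{eq:DF}
\end{align}
\end{proposition}

\begin{proof}
A factor counted in $\Phi(ac)$ either ends in the output of $a$, straddles the cut between $a$ and $c$, or starts in the output of $c$. These cases are exclusive, and all factors of these three kinds are counted. Hence
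\[
\Phi(ac)=\Phi^-(a)+\lambda_a\mu_c+\Phi^+(c).
\]
Subtracting the same identity with $c=\varnothing$ and with $a=\varnothing$ gives \eqref{eq:cocycle}.

Fix a nonempty word $u$. Its coefficients in $D(w^k)$ and in $kF(w)$ each differ by at most $2|u|$ from the expected number of occurrences of $u$ inside $Y(w^k)$. This gives \eqref{eq:FD}.

For \eqref{eq:DF}, repeat $\vp0^m$ forever. Divide the occurrences of $u$ that start in one period into three classes: those that start in the output of $\vp$, those that lie inside the output of $0^m$, and those that start in the output of $0^m$ and leave it. The probability that a given run $0^m$ produces fewer than $|u|$ letters tends to zero. If the runs adjacent to a copy of $\vp$ produce at least $|u|$ letters each, then extending them to infinite runs does not change the occurrences that start in its output or straddle the cut before it. The first class has size at most $|Y(\vp)|$, and the third has size at most $|u|$. By dominated convergence, their expected sizes tend to the coefficients of $u$ in $\Phi^+(\vp)$ and $\lambda_0\mu_\vp$.

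The coefficient of $u$ in $mF(0)$ is the expected size of the second class, plus a straddling term that tends to $(\lambda_0\mu_0)(u)$. Subtraction gives \eqref{eq:DF}.
\end{proof}

\subsection{Main Theorems}

\begin{theorem}[Zero capacity]
\label{t:zero}
For a Markov-IDS channel as in Section~\ref{s:prelim} and any initial distribution $\rho$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\bfC(V[\rho])=0$.
\item[(b)] $\bfI(V_n[\pi])\le\log(e(An+1))$ for every $n$.
\item[(c)] All active input words have the same bulk law.
\item[(d)] For all $x,x'\in\mX$ and all $w\in\mX^*$ with $|w|\le s-1$,
\begin{align}
\Delta_xM_w\Gamma_{x'}=0.
\label{eq:crit}
\end{align}
\end{enumerate}
\end{theorem}

By \eqref{eq:diff} and \eqref{eq:cocycle}, the left side of \eqref{eq:crit} equals
\[
D(xwx')-D(0wx')-D(xw0)+D(0w0).
\]
This is the interaction mentioned in the Introduction. The bound in (b) is tight up to $\log e$: a channel that maps $x\in\{0,\dots,A\}$ to $x$ copies of one fixed letter has $\bfI(V_n)=\log(An+1)$.

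\begin{theorem}[Zero feedback capacity]
\label{t:fb}
Under the same assumptions, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Cfb(V[\rho])=0$.
\item[(b)] $\pi B_g\Gamma_x=0$ for all $x\in\mX$ and all histories $g$ of length at most $s-1$.
\item[(c)] If $\sigma_1\sim\pi$ and a strategy is followed by the input $000\cdots$, then the law of the infinite word $Y_1Y_2\cdots$ does not depend on the strategy.
\end{enumerate}
\end{theorem}

For a memoryless channel $W$ and an active letter $x$, let $Y_1,Y_2,\dots$ be independent with law $W(\cdot|x)$. The \emph{forward law} of $x$ is the law of the right-infinite word $Y_1Y_2\cdots$. The \emph{backward law} of $x$ is the law of the left-infinite word $\cdots Y_2Y_1$.

\begin{theorem}[Dichotomy for memoryless channels]
\label{t:memoryless}
Let $s=1$. The capacity is zero if and only if all active letters have the same forward law or all active letters have the same backward law. The feedback capacity is zero if and only if all active letters have the same forward law.
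\end{theorem}

\begin{theorem}[Decidability]
\label{t:alg}
Suppose that the state channels have finitely many output words, each written out letter by letter, and that all probabilities, including the entries of $G$, are rational numbers written in binary. Then it is decidable in deterministic polynomial time whether the capacity is positive, and whether the feedback capacity is positive.
\end{theorem}

Only Theorem~\ref{t:alg} requires bounded output lengths.

\section{Proofs of the Main Theorems}
\label{s:proofs}

\subsection{Proof of Theorem \ref{t:zero}}

Proposition~\ref{p:code} gives (a)$\Rightarrow$(c), Proposition~\ref{p:entropy} gives (c)$\Rightarrow$(b), and \eqref{eq:rho} gives (b)$\Rightarrow$(a). We show that (c) and (d) are both equivalent to
\begin{align}
(\lambda_a-\lambda_0)(\mu_c-\mu_0)=0\quad\text{for all }a,c\in\mX^*.
\label{eq:orth}
\end{align}
Write $\widehat P=F(0)/\ell(0)$ for the series of the bulk law $P_0$.

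\textbf{Step 1. From (c) to \eqref{eq:orth}.}
Under (c), we have $F(w0^m)=(\ell(w)+m\ell(0))\widehat P$ for every word $w$. By \eqref{eq:DF},
\begin{align}
D(w)=\ell(w)\widehat P.
\label{eq:Dl}
\end{align}
The right side is additive under concatenation, so \eqref{eq:cocycle} gives \eqref{eq:orth}.

\textbf{Step 2. From \eqref{eq:orth} to (c).}
Under \eqref{eq:orth}, the series $D$ is additive on input words. Then \eqref{eq:FD} gives $F=D$ on input words, and so
\begin{align}
F(x_1\cdots x_n)=F(x_1)+\dots+F(x_n).
\label{eq:add}
\end{align}
For an active letter $x$, this expresses $P_{x0}$ as a convex combination of $P_x$ and $P_0$ with positive weights. The measure $P_{x0}$ is ergodic, hence extreme among stationary measures, so $P_x=P_0$. Therefore $F(x)=\ell(x)\widehat P$ for every letter, and \eqref{eq:add} gives (c).

\textbf{Step 3. Reduction to two letters.}
Telescoping \eqref{eq:diff}, we obtain
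\begin{align*}
\lambda_{a_1\cdots a_n}-\lambda_0&=\sum_{i=1}^n\Delta_{a_i}M_{a_{i+1}\cdots a_n},\\
\mu_{c_1\cdots c_m}-\mu_0&=\sum_{j=1}^mM_{c_1\cdots c_{j-1}}\Gamma_{c_j}.
\end{align*}
Thus \eqref{eq:orth} holds if \eqref{eq:crit} holds for words $w$ of all lengths. Conversely, take $c=x'$ in \eqref{eq:orth} and subtract the case $a=w$ from the case $a=xw$. This gives \eqref{eq:crit} for every $w$.

\textbf{Step 4. Reduction to $|w|\le s-1$.}
We use the method of \cite{hk}. The Malcev--Neumann theorem \cite{neumann} states that, for a group with a total order invariant under left and right multiplication, the real series with well-ordered support form a division ring. Free groups admit such orders. Order the free group on $\mY$ first by the sum of the exponents, and break ties by any such order. The resulting order is again invariant. It well-orders $\mY^*$, because there are finitely many words of each length. Hence $\mR$ is a subring of a division ring $\mathcal K$.

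If all $\Gamma_x$ vanish, there is nothing to prove. Otherwise, let $\mathcal U_k\subseteq\mathcal K^s$ be the span, with scalars acting on the right, of the columns $M_w\Gamma_x$ with $x\in\mX$ and $|w|\le k$. Then $\dim\mathcal U_0\ge1$ and
\[
\mathcal U_{k+1}=\mathcal U_0+\sum_xM_x\mathcal U_k .
\]
Once two consecutive spaces agree, all later ones agree. Since the dimensions are at most $s$, the space $\mathcal U_{s-1}$ contains every $M_w\Gamma_x$. Condition (d) says that each right-linear map $v\mapsto\Delta_xv$ vanishes on $\mathcal U_{s-1}$. It therefore implies \eqref{eq:crit} for all $w$. \hfill$\square$

\subsection{Proof of Theorem \ref{t:fb}}

The dimension argument of Step~4, applied to the real span of the rows $\pi B_g$, shows that (b) is equivalent to
\begin{align}
\pi B_g\Gamma_x=0\quad\text{for all $x$ and all histories $g$}.
\label{eq:fball}
\end{align}

\textbf{Step 1. The implications (b)$\Rightarrow$(c)$\Rightarrow$(a).}
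Let $\vp$ have length $n+1$, and let $\psi$ consist of its first $n$ steps. Then
\[
\pi\mu_\vp-\pi\mu_\psi=\sum_gy_1\cdots y_n\,\pi B_g\Gamma_{x(g)}.
\]
Here $g$ ranges over the histories of length $n$ consistent with $\psi$, the words $y_i$ are the outputs in $g$, and $x(g)$ is the letter that $\vp$ chooses after $g$. By \eqref{eq:fball} and induction, $\pi\mu_\vp=\pi\mu_0$. The coefficients of $\pi\mu_\vp$ are the cylinder probabilities of the infinite output, so (c) holds.

Under (c), extend a feedback code of length $n$ by zeros. The infinite output is then independent of the message $K$. The received word is determined by this infinite output and by its own length. By \eqref{eq:len}, $\bfI_\pi(K;Y)\le\Lambda_n$, and \eqref{eq:rho} gives (a).

In the remaining steps we assume (a), fix a letter $x$, and prove \eqref{eq:fball}.

\textbf{Step 2. An identity for each history.}
By Proposition~\ref{p:code}, all active strategies have bulk law $P_0$. As in \eqref{eq:Dl}, it follows that $D(\vp)=\ell(\vp)\widehat P$ for every strategy $\vp$.

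Let $\Sigma$ be the sum of the factors of $Y_1Y_2\cdots$ that start in $Y_1$. Define a column $\Theta\in\mR^s$ by letting $\Theta(\sigma)$ be the value of
\[
\bfE\bigl[\Sigma-|Y_1|\widehat P\bigm|\sigma_1=\sigma\bigr]
\]
under the input $x00\cdots$, minus its value under the input $000\cdots$.

Fix a history $g=((x_i,y_i))_{i\le n}$, and put $y=y_1\cdots y_n$. Let $\psi$ be the word $x_1\cdots x_n0$. Let $\vp$ agree with $\psi$, except that its last letter is $x$ if $(Y_1,\dots,Y_n)=(y_1,\dots,y_n)$. Split the factors counted in $\Phi(\vp)$ and $\Phi(\psi)$ at the cut after time $n$. Those that end before the cut contribute equally to both. Those that start after the cut, together with the length terms, give the first term below. Those that straddle the cut give the second:
\begin{align*}
0&=\bigl(D(\vp)-\ell(\vp)\widehat P\bigr)-\bigl(D(\psi)-\ell(\psi)\widehat P\bigr)\\
&=\pi B_g\Theta+\bigl(\suf(y)\pi+\lambda_0y\bigr)B_g\Gamma_x .
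\end{align*}
The term containing $\lambda_0y$ is supported on words longer than $y$. Hence
\begin{align}
\bigl(\pi B_g\Theta+\suf(y)\,\pi B_g\Gamma_x\bigr)(u)=0
\quad\text{if }|u|\le|y|.
\label{eq:hist}
\end{align}

\textbf{Step 3. Passage to the infinite past.}
Feed the stationary channel with independent uniform letters $X_t$ at all integer times. The process $(X_t,\sigma_t,Y_t)$ is stationary and ergodic, and $\xi_t=\cdots Y_{t-1}Y_t$ is almost surely infinite.

Let $g_n$ be the history of the times $-n+1,\dots,0$, and let the row $\nu_n$ be the conditional law of $\sigma_1$ given $g_n$. It is a positive multiple of $\pi B_{g_n}$. By martingale convergence, $\nu_n$ tends almost surely to a row $\nu$, and $\nu_n=\bfE[\nu|g_n]$. For fixed $u$, the output of $g_n$ eventually has length at least $|u|$, and the coefficient in \eqref{eq:hist} involves only its last $|u|$ letters. Passing to the limit gives, almost surely,
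\begin{align}
\nu\Theta+\suf(\xi_0)\,\nu\Gamma_x=0.
\label{eq:limit}
\end{align}

Suppose that $\pi B_g\Gamma_x\ne0$ for some history $g$. This history has positive probability, so $\nu\Gamma_x\ne0$ with positive probability. We derive a contradiction.

\textbf{Step 4. The law of $\xi_0$ has an atom.}
For a left-infinite word $\xi$, consider the real vector space
\[
\mathcal L(\xi)=\{v\in\mathbb R^s:\ v\Theta+\suf(\xi)\,v\Gamma_x=0\}.
\]
It is defined by one linear equation for each word $u$, and this equation depends only on the last $|u|$ letters of $\xi$. In finite dimension, finitely many of the equations suffice. Therefore only countably many distinct spaces $\mathcal L(\xi)$ occur.

If $v\in\mathcal L(\xi)\cap\mathcal L(\xi')$ and $v\Gamma_x\ne0$, then $(\suf(\xi)-\suf(\xi'))\,v\Gamma_x=0$. Since $\mR$ has no zero divisors, $\xi=\xi'$. Hence there are only countably many $\xi$ for which $\mathcal L(\xi)$ contains a row $v$ with $v\Gamma_x\ne0$. By \eqref{eq:limit}, $\xi_0$ is one of them with positive probability. So $\Pr\{\xi_0=\xi^*\}>0$ for some fixed word $\xi^*$.

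\textbf{Step 5. An atom forces a periodic output.}
By the ergodic theorem, almost surely $\xi_t=\xi^*$ for infinitely many $t>0$, while $|Y_1\cdots Y_t|\to\infty$. Thus $\xi^*=\xi^*z$ for some nonempty word $z$. It follows that $\xi^*$ has period $|z|$, and that almost surely the whole two-sided output has this period.

Let $f(\xi_0)$ be the periodic continuation of $\xi_0$ to the right. Almost surely, every $Y_1\cdots Y_k$ is a prefix of $f(\xi_0)$. This remains true after conditioning on $X_1\cdots X_k=x0^{k-1}$, an event of positive probability that is independent of $(\xi_0,\sigma_1)$. Letting $k\to\infty$ gives
\[
\mu_x(\sigma)=\bfE\bigl[\pre(f(\xi_0))\mid\sigma_1=\sigma\bigr].
\]
The same argument gives the same formula for $\mu_0(\sigma)$. Hence $\Gamma_x=0$, which contradicts $\pi B_g\Gamma_x\ne0$. \hfill$\square$

\subsection{Proof of Theorem \ref{t:memoryless}}

For $s=1$, condition \eqref{eq:crit} reads $\Delta_x\Gamma_{x'}=0$ for all $x,x'$. Since $\mR$ has no zero divisors, it holds exactly when all $\Delta_x$ vanish or all $\Gamma_x$ vanish. Condition (b) of Theorem~\ref{t:fb} says that all $\Gamma_x$ vanish.

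Let $\zeta$ have the forward law of $0$. The equation $\Gamma_x=0$ says that prepending an independent word with law $W(\cdot|x)$ preserves the law of $\zeta$. This is automatic for an inactive letter. For an active letter, prepending $k$ such words and letting $k\to\infty$ shows that $\zeta$ has the forward law of $x$. Conversely, the forward law of $x$ is preserved by this operation. Thus all $\Gamma_x$ vanish exactly when the forward laws coincide. The argument for $\Delta_x$ and the backward laws is symmetric. \hfill$\square$

\subsection{Proof of Theorem \ref{t:alg}}

Treat $\mX$ and $\mY$ as disjoint, and let every input letter commute with every output letter. A two-tape weighted automaton over $\mathbb Q$ consists of a row $\alpha$, a column $\beta$, and square matrices $N_z$ for $z\in\mX\cup\mY$, all rational. It represents the series $\alpha(I-\sum_zN_zz)^{-1}\beta$ on $\mX^*\times\mY^*$. By \cite{acm}, one can decide in deterministic polynomial time whether this series is zero.

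The constant term $B_{0,\varnothing}$ of $M_0$ is entrywise at most $G$, and it differs from $G$ because the letter $0$ is active. Since $G$ is irreducible, $B_{0,\varnothing}$ has spectral radius less than one. Hence $I-M_0$ is invertible over $\mR$, and \eqref{eq:rec} gives
\begin{align}
\Gamma_x&=p_x+(M_x-I)(I-M_0)^{-1}p_0,\label{eq:Gam}\\
\Delta_x&=q_x+q_0(I-M_0)^{-1}(M_x-I).\label{eq:Del}
\end{align}
By Theorem~\ref{t:zero} and Step~4 of its proof, the capacity is zero exactly when the series
\[
\Psi=\Bigl(\sum_xx\Delta_x\Bigr)\Bigl(I-\sum_xxM_x\Bigr)^{-1}\Bigl(\sum_xx\Gamma_x\Bigr)
\]
is zero. Indeed, its coefficient at the input word $xwx'$ is $\Delta_xM_w\Gamma_{x'}$.

By \eqref{eq:Gam} and \eqref{eq:Del}, $\Psi$ is obtained from explicit matrices of polynomials by a bounded number of sums, products, and inversions of matrices with invertible constant term. The standard constructions turn it into a two-tape automaton in polynomial time. Each monomial becomes a path, the three operations become parallel connection, series connection and a loop, and transitions without a letter are removed by one rational matrix inversion. This proves the first claim.

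For feedback, start from $\pi$, multiply by the matrices $B_{x,y}$, and keep each row that is independent of the rows already kept. This finds a basis of the span of all $\pi B_g$, with at most $s$ rows, in polynomial time. For each basis row $v$ and each letter $x$, formula \eqref{eq:Gam} represents $v\Gamma_x$ by a one-tape automaton of polynomial size. Such a series can be tested for zero in polynomial time by linear algebra \cite{schutz,tzeng}. This decides \eqref{eq:fball}. \hfill$\square$

\section{Examples of Channels with Zero Capacity}
\label{s:examples}

All alphabets in this section are binary, and $\bar x$ is the complement of $x$.

\subsection{Feedback and the Direction of Insertions}

Define two memoryless insertion channels by
\begin{align}
W^{\mathrm L}(\bar x^kx\,|\,x)=W^{\mathrm R}(x\bar x^k\,|\,x)=2^{-k-1},\quad k\ge0.
\end{align}
The channel $W^{\mathrm L}$ can be simulated by reading a fair coin sequence up to the first occurrence of $x$. Both of its forward laws are therefore uniform. By Theorem~\ref{t:memoryless}, its capacity is zero even with feedback.

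The mirror image $W^{\mathrm R}$ is the channel from the Introduction. Its backward laws are uniform, so its capacity is zero, and $n$ uses carry at most $\log(e(2n+1))$ bits. Its forward laws differ in the first letter, so its feedback capacity is positive. Thus the side on which the insertions are made decides whether feedback permits communication at a positive rate.

Unbounded words are not needed for this effect. Let the input $0$ produce one fair bit, and let the input $1$ produce $0$, $01$, $11$ with probabilities $\frac12,\frac14,\frac14$. The backward laws are uniform, and the forward laws differ in the first letter. Again $\bfC=0<\Cfb$.

\subsection{Switching Between Two Zero-Capacity Channels}

Let any irreducible aperiodic two-state chain switch between $W^{\mathrm L}$ and $W^{\mathrm R}$, and put $\theta=\pi_{\mathrm L}G_{\mathrm L,\mathrm R}>0$. Each output word has mean length $2$ and contains, on average, $\frac12$ of a pair of equal adjacent letters.

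The first letter produced by $W^{\mathrm L}$ and the last letter produced by $W^{\mathrm R}$ are fair bits. Hence the two letters at a junction agree with probability $\frac12$, unless the states are $(\mathrm L,\mathrm R)$, in which case they agree exactly when the inputs do. Equal adjacent letters therefore have frequency $\frac12+\frac\theta4$ under $P_0$ and $\frac12-\frac\theta4$ under $P_{01}$. By Theorem~\ref{t:zero}, the capacity is positive, although both state channels have capacity zero.

\subsection{The Dichotomy Fails with Memory}

Consider seven states. From state $1$, the chain moves to $1$, $2$ or $5$ with equal probabilities. The other transitions are $2\to3\to4\to1$ and $5\to6\to7\to1$. Thus $\pi_1=\frac13$, and every other state has probability $\frac19$. With $U,U'$ denoting fresh fair bits, the outputs are
\[
\begin{array}{c|ccccccc}
\text{state}&1&2&3&4&5&6&7\\\hline
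\text{output}&U&\varnothing&UxU'&\varnothing&U&\bar x&U
\end{array}
\]
Condition on the times spent in state $1$. Each complete excursion then yields $UxU'$ or $U\bar xU'$ with equal probabilities, which is a uniform three-bit word for either $x$. Only the incomplete excursions at the two ends can carry information, and each of them produces at most three bits. Hence $\bfI(V_n[\pi])$ is bounded, and the capacity is zero.

Under the constant input $x$, however, the first output letter after a stationary cut equals $\bar x$ with probability $\frac59$, and so does the last letter before it. The output therefore depends on the input in both reading directions. This shows that Theorem~\ref{t:memoryless} does not extend verbatim to channels with memory.

Now draw the states independently from the same $\pi$. In the resulting memoryless channel, the first letter of the forward law of $x$ equals $\bar x$ with probability $\frac47$, and so does the last letter of the backward law. By Theorem~\ref{t:memoryless}, its capacity is positive. So memory in the states can remove all of the capacity. This cannot happen when each input produces exactly one output letter, because independent inputs then give $\bfI(X_1^n;Y_1^n)\ge\sum_t\bfI(X_t;Y_t)$.

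\section{Summary and Conclusions}
\label{s:concl}

We characterized zero capacity, with and without feedback, for Markov-IDS channels with finite alphabets, finite expected output lengths, and an irreducible aperiodic state chain that the input does not affect. The main tool is identity \eqref{eq:cocycle}, which expresses the non-additive part of the output pattern counts as a product of a backward and a forward term. For memoryless channels, there are only two ways to have zero capacity, and only the forward one persists under feedback. For finitely described rational channels, both criteria can be checked in polynomial time. We did not treat states that depend on the input, as in the extension proposed in \cite{md} for nanopore sequencing. Another open question is the order of the capacity when the identities \eqref{eq:crit} hold only approximately.

\appendix[Proofs of the Properties of Bulk Laws]

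\begin{proof}[Proof of Proposition~\ref{p:freq} (pattern frequencies)]
Let $\vp$ have length $n$. The states at the boundaries between repetitions form a stationary Markov chain with the irreducible matrix $G^n$. Given these states, the words $Z_i$ are independent, and the law of each depends only on the two adjacent boundary states. Thus $(Z_i)$ is stationary and ergodic.

Apply the ergodic theorem to $|Z_i|$ and to the number of occurrences of $u$ that start in $Z_i$. Their means are $\ell(\vp)$ and $\ell(\vp)P_\vp(u)$. This gives the claimed frequency along block boundaries, and along all positions because $|Z_m|/m\to0$. The conclusions hold from every initial state, since $\pi$ is positive.

Limiting frequencies satisfy $\sum_{y\in\mY}P_\vp(yu)=P_\vp(u)$, so $P_\vp$ is stationary. Shifts preserve frequencies, so by \eqref{eq:bulk}, $P_\vp$-almost every word has the frequencies $P_\vp(u)$. Hence $P_\vp$ is ergodic.
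\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:code} (a positive rate)]
Let $P_{\vp_0}(u)\ne P_{\vp_1}(u)$. Put $r=150$ and $\ve=1/(6r)$, and let $L$ be a large integer.

\textbf{Step 1. Sending one bit.}
To send a bit $b$, repeat $\vp_b$ exactly $\lfloor rL/\ell(\vp_b)\rfloor$ times. Call the output a \emph{segment}. If it has length $N$, put $\eta=|N/(rL)-1|$. Label each word of length $L$ by the bit $b'$ for which $LP_{\vp_{b'}}(u)$ is closest to its number of occurrences of $u$. The segment is \emph{good} if all its factors of length $L$ have label $b$.

By Proposition~\ref{p:freq}, the number of occurrences of $u$ among the first $j$ output letters is almost surely $jP_{\vp_b}(u)+o(L)$, uniformly in $j\le2rL$. Also, $\eta\to0$ almost surely and in $L^1$. We may therefore fix $L$ so that, for both bits and every initial state, the segment is bad with probability at most $\ve$ and $\bfE\eta\le\ve$. Let $n_*$ be the larger of the two input lengths used for one bit.

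\textbf{Step 2. Sending $m$ bits.}
For block length $n$, put $m=\lfloor n/n_*\rfloor$. Send $b=b_1\cdots b_m$ bit by bit, and pad with zeros to length $n$. Given the past, each segment has one of $2s$ fixed laws. Hence, with probability tending to one uniformly in $b$ and $\rho$,
\begin{align}
\#\{\text{bad segments}\}\le2\ve m,\qquad\sum_i\eta_i\le2\ve m.
\label{eq:typ}
\end{align}
To see this, truncate the $\eta_i$ at a large constant, apply Chebyshev's inequality to the resulting bounded martingale differences, and apply Markov's inequality to the remainders.

The receiver cuts its word into consecutive windows of length $L$ and labels them, giving an incomplete window an arbitrary label. Assign each window to the segment containing its first letter, if there is one. Segment $i$ receives $n_i$ windows, where $|n_i-r|\le r\eta_i+1$. In a good segment, all of these except possibly the last have label $b_i$.

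Let $d$ be the insertion/deletion distance. The labels of segment $i$ are at distance at most $r\eta_i+3$ from $b_i^r$ if the segment is good, and at most $2r+r\eta_i+1$ otherwise. Let $z^\circ$ be the string of labels of all assigned windows, and put $b^{(r)}=b_1^r\cdots b_m^r$. On the event \eqref{eq:typ},
\[
d(z^\circ,b^{(r)})\le3m+6\ve rm=4m,\quad
\bigl||z^\circ|-rm\bigr|\le2m.
\]
The receiver keeps the string $z$ of the first $rm$ labels, or all labels if there are fewer. Both $z$ and $z^\circ$ are prefixes of the full label string, and their lengths differ by at most $2m$. Thus
\begin{align}
d(z,b^{(r)})\le6m.
\label{eq:dec}
\end{align}

\textbf{Step 3. The outer code.}
If $b$ and $b'$ both satisfy \eqref{eq:dec}, then $b^{(r)}$ and $b'^{(r)}$ have a common subsequence of length $(r-6)m$. Keep every $r$-th matched pair. The kept pairs lie in distinct length-$r$ blocks on both sides, so $b$ and $b'$ have a common subsequence of length $m-t$, where $t=\lfloor m/25\rfloor$.

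For a given $b$, there are at most $\binom mt^22^t\le2^{0.6m}$ such strings $b'$. The usual greedy selection \cite{lev} gives at least $2^{0.4m}$ strings, no two of which can satisfy \eqref{eq:dec} for the same $z$. Every rate below $0.4/n_*$ is therefore achievable. If $\vp_0$ and $\vp_1$ are input words, the encoder uses no feedback.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:entropy} (logarithmic information)]
Let $P$ be the common bulk law, and let $h$ be its entropy rate.

\textbf{Step 1. Conditional entropy.}
We claim that, for every input word $w$,
\begin{align}
\bfH(Y(w))\ge h\,\ell(w).
\label{eq:Hlow}
\end{align}
We may assume that $\ell=\ell(w)>0$. Let $Q$ be the law of $Y(w)$, let $H$ be its entropy, and fix $0<\ve<\ell$. Repeat $w$ forever. By the ergodic theorem, almost surely for all large $m$,
\[
\prod_{i\le m}Q(Z_i)\ge2^{-m(H+\ve)},\qquad|Z_2\cdots Z_m|\ge m(\ell-\ve),
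\]
and $|Z_1|\le m$. At most $2^{m(H+\ve)}$ tuples satisfy the first inequality. Let $\mathcal T_m$ be the set of factors of length $\lfloor m(\ell-\ve)\rfloor$ that start among the first $m$ letters of the concatenation of such a tuple. Then $|\mathcal T_m|\le m2^{m(H+\ve)}$.

By \eqref{eq:bulk}, $P$-almost every word begins with an element of $\mathcal T_m$ for all large $m$. The Shannon--McMillan theorem gives $h(\ell-\ve)\le H+\ve$. Letting $\ve\to0$ proves \eqref{eq:Hlow}.

\textbf{Step 2. Output entropy.}
Fix $\ve>0$. Choose $k$ and a strictly positive transition kernel $\kappa$ from $\mY^k$ to $\mY$ such that
\[
-\sum_{v\in\mY^k,\,z\in\mY}P(vz)\log\kappa(z|v)\le h+\ve.
\]
For a word $y$, let $J(y)$ be the sum of $-\log\kappa(z|v)$ over all occurrences in $y$ of factors $vz$ of length $k+1$. For every $N$, we have $\sum_{|y|=N}2^{-J(y)}\le|\mY|^k$. By Gibbs' inequality and \eqref{eq:len}, the output $Y$ of any random input $X\in\mX^n$ satisfies
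\[
\bfH(Y)\le\Lambda_n+k\log|\mY|+\bfE J(Y).
\]
By \eqref{eq:bulk}, the expected number of occurrences of $vz$ inside $Y(w)$ is at most $\ell(w)P(vz)$. Hence $\bfE J(Y)\le(h+\ve)\bfE\ell(X)$. Together with \eqref{eq:Hlow}, this gives
\[
\bfI(V_n[\pi])\le\Lambda_n+k\log|\mY|+\ve An.
\]
Since $\ve$ is arbitrary, $\bfI(V_n[\pi])=o(n)$.

\textbf{Step 3. The finite-length bound.}
We finish with the standard device of revealing block lengths, as in \cite{fd}. Send $m$ independent input blocks, each with an optimal distribution for $V_n[\pi]$. By independence and stationarity, the $m$ separate output blocks carry at least $m\bfI(V_n[\pi])$ bits about the input. They are determined by their concatenation and their lengths, so
\[
\bfI(V_{mn}[\pi])\ge m\bigl(\bfI(V_n[\pi])-\Lambda_n\bigr).
\]
Divide by $m$ and let $m\to\infty$. By Step~2, $\bfI(V_n[\pi])\le\Lambda_n$.
\end{proof}

\end{document}
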